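# Convolution Order and the Minimax Sample Complexity of Compact Autoregressive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tucker autoregressive (TAR) net forecasts $N$ series from $P$ lags using one convolution across the series and one along the lags. With fixed ranks it has $O(N+P)$ weights. We ask whether that many observations suffice once ReLU activations are added. For unrestricted weights they do not, and the answer depends on which convolution comes first. Consider one stationary trajectory with standard Gaussian noise and signal energy $O(\log N)$, fixed ranks of at least four, and $P\le N$. Up to logarithmic factors, the minimax sample complexity of forecasting to a small fixed error is $NP$ if the series are convolved first, and $N\sqrt P$ if the lags are. The hard instances need exponentially large weights: a weight bound $B\ge N^9$ replaces $P$ and $\sqrt P$ by their minima with $\log B$. The upper bounds rest on a limit to how precisely nonlinear feedback can steer linear filters of a noisy process, and they require no mixing condition.

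## 1 Introduction

Feed-forward networks are widely used to forecast multivariate time series. Such a network computes
$$\widehat y_t=f(X_t),\qquad X_t=(y_{t-1},\dots,y_{t-P})\in\mathbb R^{N\times P},$$
and a fully connected $f$ has at least $NP$ weights. Compression is attractive because, with independent samples, the sample size needed is usually governed by the number of weights (Du et al., 2018; Bartlett et al., 2019).

Wang et al. (2019) compressed $f$ by a Tucker decomposition with ranks $r_1,r_2,r_3$. Their TAR net has
$$d=r_1r_2r_3+Nr_1+Nr_2+Pr_3$$
weights. For the linear net they gave a sample complexity of order $d$, with a constant that depends on the spectrum of the process. They named nonlinear activations, dilated convolutions and greater depth as open directions. They also observed that activations stop the two convolutions from commuting, and proposed a two-lane net that uses both orders.

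Later work on dependent data has often recovered the independent-data rate. Following Simchowitz et al. (2018), Yüksel et al. (2025) did so for linear models with many lags under an operator norm constraint. Ziemann and Tu (2022) did so for nonlinear classes under a hypercontractivity condition. Block et al. (2023) treated piecewise affine systems whose input is smooth in every direction given the past. A lag window is not smooth in this sense, since $P-1$ of its columns are already known.

Two other lines of work are close to ours. In smoothed online learning, a VC class pays the logarithm of a bound on the input density (Haghtalab et al., 2021; Bhatt et al., 2023). Doron-Arad et al. (2026a,b) showed that autoregressive threshold and logistic units have quadratic sample complexity when only the last token of each independent trajectory is revealed. In our setting there is one trajectory and all of it is observed.

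This paper makes three contributions.

1. We determine the minimax sample complexity of ReLU TAR nets up to logarithmic factors, for fixed ranks, $P\le N$, a small fixed error and signal energy $O(\log N)$. With unrestricted weights it is $NP$ for one order of the convolutions and $N\sqrt P$ for the other. The two nets have the same number of weights, and independent windows would require only about $N$ samples.

2. We prove oracle inequalities for any class of pseudo-dimension $V$, on stationary processes with Gaussian innovations and a sub-Gaussian conditional mean. About $VP$ observations always suffice. About $(V+N)\sqrt P$ suffice if the class begins with a fixed number of linear lag filters and the conditional mean lies in a subspace of fixed dimension.

3. We show that dilating the lag convolution does not help in the worst case. With unrestricted weights, the dilated net has $O(N+\log P)$ weights and still needs $NP$ observations, up to logarithmic factors. This holds for $P>N$ as well.

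The extra factors measure how many digits of each weight can affect a trajectory. They disappear when the weights are polynomially bounded, and Theorem 5 gives the transition. All results are statistical, and our forecasts are not computationally efficient.

Section 2 gives the general upper bounds. Section 3 treats the TAR net and its variants, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2 Nonlinear Autoregressive Network

### 2.1 Preliminaries and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Pi_H$ for the orthogonal projection onto $H$, and $\gamma$ for the standard Gaussian law. The activation $\sigma(x)=\max(x,0)$ acts entrywise. Positive constants $c,C,C_0$ are absolute unless stated otherwise, and $c,C$ may change between occurrences. Throughout, $P\ge2$.

**Pseudo-dimension.** Let $\mathcal F$ be a class of Borel maps $\mathbb R^{N\times P}\to\mathbb R^N$. Its pseudo-dimension is the VC dimension of the sets $\{(X,i,x):f_i(X)>x\}$, $f\in\mathcal F$. We use two known facts.

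First, a class of $[0,1]$-valued functions of pseudo-dimension $V$ has a $\delta$-cover by its own members of size at most $e(V+1)(2e/\delta)^V$, in $L^1$ of any probability measure (Haussler, 1995).

Second, a ReLU network with $w$ parameters, $u$ units and $h$ layers has
$$V\le Cwh\log(wuh).\tag{1}$$
The argument of Bartlett et al. (2019) gives this with shared weights too. Fix $n$ inputs and the activation signs of the earlier layers. The next layer's pre-activations are then polynomials of degree at most $h$ in the weights, so they have at most $(Cnuh)^w$ sign patterns (Warren, 1968). Shattering therefore forces $2^n\le(Cnuh)^{wh}$.

### 2.2 Sample Complexity Analysis

We observe $y_1,\dots,y_T$ and forecast $y_{T+1}$. Thus $T$ is the total length of the record.

**Condition 1.** The process $\{y_t\}_{t\in\mathbb Z}$ is strictly stationary and $y_t=m_t+e_t$. Here $m_t$ is a function of $y_{t-1},y_{t-2},\dots$, and $e_t\sim N(0,I_N)$ is independent of this past.

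**Condition 2.** For a known $A\ge1$, $\mathbb E\exp(\|m_t\|^2/A^2)\le2$.

Condition 2 limits the signal energy to order $A^2$. Neither condition imposes mixing, contraction or finite memory. We put $\ell=\log(2ANT)$.

**Definition 1.** The minimax risk of $\mathcal F$ is
$$\mathcal R_T(\mathcal F)=\inf_{\widehat m}\ \sup\ \mathbb E\|\widehat m(y_1,\dots,y_T)-m_{T+1}\|^2 .$$
The supremum is over processes satisfying Conditions 1–2 with $m_t=f(X_t)$ for some $f\in\mathcal F$. The sample complexity $T_\epsilon(\mathcal F)$ is the least $T$ with $\mathcal R_T(\mathcal F)\le\epsilon$.

This risk is the excess mean squared forecast error. By stationarity it is nonincreasing in $T$. The next two theorems do not assume that the model is correct.

**Theorem 1.** Let $\mathcal F$ have pseudo-dimension at most $V\ge1$, and let $T\ge2P$. There is a forecast such that, under Conditions 1–2,
$$\mathbb E\|\widehat m-m_{T+1}\|^2\le\inf_{f\in\mathcal F}\mathbb E\|f(X_1)-m_1\|^2+CA^4\ell^2\,\frac{VP}{T}.$$

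**Theorem 2.** Suppose also that each $f\in\mathcal F$ depends on $X$ only through $XW_f$, for some $W_f\in\mathbb R^{P\times k}$. For each $1\le r\le N$ there is a forecast with the following property. If Conditions 1–2 hold and $m_t$ takes values in an unknown $r$-dimensional subspace, then
$$\mathbb E\|\widehat m-m_{T+1}\|^2\le\inf_{f\in\mathcal F}\mathbb E\|f(X_1)-m_1\|^2+CA^4\ell^2rk^2\left\{\frac{(V+N)\sqrt P}{T}+\sqrt{\frac{V+N}{T}}\right\}.$$

Theorem 1 adapts the covering argument of smoothed online learning: a window has a density of at most about $e^{CA^2\ell P}$ with respect to white noise. We claim no novelty for that argument.

Theorem 2 needs a different idea, because feedback can drive one filter output into a set of Gaussian measure $e^{-cP}$. Lemma A.4 shows that it cannot do so often. Up to logarithms, a set of measure $e^{-\sqrt P}$ is entered at most $\sqrt P$ times in $P$ steps, whatever the feedback rule. This is a nonlinear relative of the sensitivity integral of Bode (1945).

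## 3 Tucker Autoregressive Net

### 3.1 Network Architecture

Let $U_1\in\mathbb R^{N\times r_1}$, $U_2\in\mathbb R^{N\times r_2}$, $U_3\in\mathbb R^{P\times r_3}$ and $G\in\mathbb R^{r_1\times r_2r_3}$. The two orders give
$$\text{series first:}\quad f(X)=U_1\sigma\Big(G\,\mathrm{vec}\,\sigma\big(\sigma(U_2^\top X)\,U_3\big)\Big)+b,$$
$$\text{lags first:}\quad f(X)=U_1\sigma\Big(G\,\mathrm{vec}\,\sigma\big(U_2^\top\sigma(XU_3)\big)\Big)+b.$$
One bias per channel is added before each activation and is omitted from the display. Write $\mathcal F_{\rm S}(B)$ and $\mathcal F_{\rm L}(B)$ for the two classes when all weights and biases lie in $[-B,B]$. We drop the argument when $B=\infty$. By (1), both classes have $V\le Cd\log d$.

### 3.2 Order of the Separable Kernels

**Theorem 3.** Let $N\ge C_0$, $r_1\ge2$, $4\le r_2\le N$, $T\ge2P$ and $A^2\ge C_0\log P$. Then
$$c\min\Big\{1,\frac{Nr_2P}{T}\Big\}\le\mathcal R_T(\mathcal F_{\rm S})\le CA^4\ell^2\,\frac{dP\log d}{T}.$$
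If $B\ge(NT)^3$, the lower bound holds for $\mathcal F_{\rm S}(B)$ with $P$ replaced by $\min\{P,\log B\}$.

Suppose that the three ranks equal $r\le\sqrt N$ and that $P\le N$. Then $d\asymp Nr$, so for logarithmic $A^2$ the minimax risk is $\min\{1,dP/T\}$ up to logarithms, for every $T\ge2P$.

The lower bound uses the fact that ReLU units can map a noisy input to exactly zero or one. The lag filter then sees a noiseless record of the net's earlier outputs. With the filter $(2,4,\dots,2^P)$, the net becomes an analog-to-digital converter. It samples a linear function of its weights and releases the binary digits one per step, and each digit is unpredictable from the earlier ones. The ingredients are binary search (Littlestone, 1988), bit extraction (Bartlett et al., 1998) and recursive quantization (Daubechies et al., 2006).

When the lags come first, the noise reaches the filter before any activation can remove it.

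**Theorem 4.** Let $4\le r_1,r_2,r_3\le r_0$, and let constants depend on $r_0$. For all $T\ge2P$,
$$\mathcal R_T(\mathcal F_{\rm L})\le CA^4\ell^3\,\frac{d\sqrt P}{T}.$$
If $N,P,A,B\ge C_0$, then $\mathcal R_T(\mathcal F_{\rm L}(B))\ge c$ whenever $T\le cN\min\{\sqrt P,\log B\}$.

The hard instance here is a linear process, so in this order the activations cost only logarithmic factors at fixed error, when $P\le N$. For $B=\infty$, its dependence constant in the sense of Wang et al. (2019) is exponential in $\sqrt P$. The two theorems give our main result.

**Theorem 5.** Let $4\le r_1,r_2,r_3\le r_0$. There are constants $P_0,C_0,\epsilon_0$, depending only on $r_0$, such that the following holds. If $P_0\le P\le N$, $A^2=C_0\log N$, $N^9\le B\le\infty$ and $0<\epsilon\le\epsilon_0$, then
$$T_\epsilon(\mathcal F_{\rm S}(B))=\widetilde\Theta\big(N\min\{P,\log B\}\big),\qquad T_\epsilon(\mathcal F_{\rm L}(B))=\widetilde\Theta\big(N\min\{\sqrt P,\log B\}\big).$$
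Here $\widetilde\Theta$ hides powers of $\log N$ and constants depending on $r_0$ and $\epsilon$.

**Remark 1.** Given $T$ independent copies of $(X_1,y_1)$, both unrestricted classes have risk at most $CA^2\ell^2d\log(d)/T$. The extra factors therefore come from the dependence between windows. They do not require very slow mixing: the process built for Theorem 3 forgets its past with probability at least $3/4$ in each block of $2P$ steps.

**Remark 2.** What matters is the precision of the weights. If the last hidden layer uses a threshold activation, the construction for Theorem 3 can be rescaled so that all hidden weights lie in $[-1,1]$.

### 3.3 Two-Lane, Deeper and Dilated Networks

A two-lane net in which either lane can be switched off contains $\mathcal F_{\rm S}$ and has $V\le Cd\log d$. With unrestricted weights it therefore obeys Theorem 3, and inherits the cost of its worse lane. A fixed number of further ReLU layers of width $r_1$ before the output also leaves the bounds of Theorem 3 unchanged, since they can act as the identity.

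Now let $P=2^s$. Replace $U_3$ in the series-first net by $s$ ReLU convolutions along the lags, with $r_3$ channels, kernel size two and dilations $1,2,\dots,2^{s-1}$, as in van den Oord et al. (2016). Call this class $\mathcal F_{\rm D}$. For fixed ranks it has $O(N+\log P)$ weights, which we leave unrestricted.

**Corollary 1.** Fix ranks of at least four and a sufficiently small $\epsilon$. Let $N\ge C_0$ and $A^2=C_0\log(NP)$, where $C_0$ depends on the ranks. For every $P=2^s$,
$$NP\le T_\epsilon(\mathcal F_{\rm D})\le NP\,\mathrm{polylog}(NP).$$

## 4 Conclusion and Discussion

For a nonlinear network that generates its own inputs, the number of weights does not determine the sample complexity. In the setting of Theorem 5, an activation ahead of the lag filter lets each weight contribute about $P$ digits to the trajectory. A linear lag filter in front reduces this to about $\sqrt P$. A polynomial bound on the weights restores the parameter count.

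Three questions remain open. First, for undilated nets with $P\gg N$, our upper bounds are $P^2$ and $P^{3/2}$ and our lower bounds do not match them. Second, we have not determined how the lags-first sample complexity grows as $\epsilon\to0$. Third, Theorem 3 uses signal energy of order $\log P$, and we do not know whether the two orders differ when $A$ is constant.

## Appendix A. Technical Proofs

Put $R^2=10A^2\ell$. For $T\ge2P$, Conditions 1–2 give
$$\mathbb P(\|m_t\|>R)\le2e^{-10\ell},\qquad \mathbb E\big[\|m_t\|^2;\ \|m_t\|>R\big]\le2R^2e^{-10\ell},\qquad \mathbb E\|X_t\|^2\le e^{2\ell}.\tag{A.1}$$

Let $f^\circ$ be $f$ with each coordinate clipped to $[-R,R]$. Let $\bar f$ be the projection of $f^\circ$ onto the ball of radius $R$. Define the disagreement set
$$E_{f,g}=\{X:\|f^\circ(X)-g^\circ(X)\|_1>e^{-2\ell}\}.$$

Fix a probability measure $\nu$ on windows and $K\ge\ell$. Apply Haussler's bound to the clipped class, under $\nu\otimes\mathrm{Unif}\{1,\dots,N\}$ and at radius $e^{-K-2\ell}/N$. By Markov's inequality, this gives a set $\mathcal G(\nu,K)\subset\mathcal F$ with
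$$\log|\mathcal G(\nu,K)|\le CVK,\qquad \min_{g\in\mathcal G(\nu,K)}\nu(E_{f,g})\le e^{-K}\quad\text{for all }f\in\mathcal F.\tag{A.2}$$

For a subspace $\mathcal U\subset\mathbb R^N$, let $X'$ and $X''$ be the components of $X$ in orthonormal bases of $\mathcal U$ and $\mathcal U^\perp$. Put $\rho=e^{4\ell}$. Let $\nu_{\mathcal U}$ be the law under which all entries are independent, those of $X'$ being $N(0,\rho^2)$ and those of $X''$ being $N(0,1)$.

### A.1 Proofs of Theorems

**Proof of Theorem 1.** Take $\mathcal G=\mathcal G(\gamma,3PR^2+8\ell)$. By (A.2) and Lemma A.2, every $f$ has a $g\in\mathcal G$ with $\mathbb P(X_1\in E_{f,g})\le2e^{-8\ell}$. Apply Lemma A.1. ∎

**Proof of Theorem 2.** Take an $e^{-6\ell}$-net of the unit sphere of $\mathbb R^N$. Form the spans of all $r$-tuples from the net, enlarged if necessary to dimension $r$. This gives a family $\mathscr U$ with $\log|\mathscr U|\le CNr\ell$. Approximating an orthonormal basis of the subspace that contains $m_t$, we find $\mathcal U\in\mathscr U$ with
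$$\mathbb E\|\Pi_{\mathcal U^\perp}m_t\|^2\le rA^2e^{-12\ell}\le e^{-10\ell}/P.\tag{A.3}$$

For an integer $1\le j\le\sqrt P$, put $K=Crk^2R^2P/j$ and $\mathcal G=\bigcup_{\mathcal U\in\mathscr U}\mathcal G(\nu_{\mathcal U},K)$. Each $f$ has a $g\in\mathcal G$ with $\nu_{\mathcal U}(E_{f,g})\le e^{-K}$. The set $E_{f,g}$ depends on $X$ only through $XW$, where $W$ has at most $2k$ orthonormal columns. Since $j\le P/j$, Lemma A.4(ii) applies. With stationarity it gives
$$\mathbb P(X_1\in E_{f,g})\le4k^2(j-1)/P+Ce^{-4\ell}.$$

Put $x=(V+N)/T$. By Lemma A.1 the excess risk is at most $CA^4\ell^2rk^2\{xP/j+(j-1)/P\}$. Choose $j=\min\{\lfloor\sqrt P\rfloor,\lceil P\sqrt x\rceil\}$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1. We prove the lower bound.

*The network.* Set
$$L=\min\{P,\lfloor\log_2B\rfloor\},\qquad J=\lfloor r_2/4\rfloor,\qquad n=N-1-J\ge N/2,$$
$$M=(NT)^2,\qquad a=1+\sqrt{2\log(8L)},\qquad p=\min\Big\{\frac1{10JL},\frac n{8T}\Big\}.$$
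Let $\theta$ be the upper $p$-quantile of $N(0,1)$. Split $y_t=(s_t,u_t,x_t)\in\mathbb R\times\mathbb R^J\times\mathbb R^n$. Let $\iota$ be the first coordinate vector, and put $\chi(z)=\sigma(z)-\sigma(z-1)$. For $v_1,\dots,v_J\in\mathbb R^n$ define
$$\xi_t=\sum_{\alpha=1}^J\Big[\sigma\big(v_\alpha^\top x_t+M(u_{t\alpha}-\theta)\big)-\sigma\big(M(u_{t\alpha}-\theta)\big)\Big],\qquad\beta_t=\chi(s_t),$$
$$h_t=\sum_{j=1}^L2^j(\xi_{t-j}-\beta_{t-j}),\qquad m_t=a\big\{2\chi\big(M(h_t-1)\big)-1\big\}\,\iota .$$

This is a series-first net with $2J+2\le r_2$ first-layer channels, one lag filter and two units in the last hidden layer. The activation after the lag filter has no effect, because its inputs are nonnegative. If every $\|v_\alpha\|\le M$, all weights are at most $\max\{2^L,(NT)^3\}\le B$.

Since $\|m_t\|\le a$, Condition 2 holds. For the same reason, the $P$-step transition density of $X_t$ is bounded below by a fixed positive function. Doeblin's condition then gives a unique stationary law. The coordinates $u_t$ and $x_t$ are pure noise.

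Draw the $v_\alpha$ independently from $N(0,I_n/n)$. Call $(t,\alpha)$ a *trigger* if $u_{t\alpha}>\theta$. Let $\mathcal E$ be the event that $M|u_{t\alpha}-\theta|>|v_\alpha^\top x_t|$ for all $\alpha$ and all $1-2L\le t\le T$. Each of these inequalities fails with probability at most $1/M$, so $\mathbb P(\mathcal E^c)\le3JT/M$. On $\mathcal E$, and for these $t$, $\xi_t$ is the sum of $v_\alpha^\top x_t$ over the triggers at time $t$.

*The last trigger.* For $1\le k\le L$ and $1\le\alpha\le J$, put $t_0=T+1-k$. Let $\mathcal A_{k\alpha}$ be the event that:

- $(t_0,\alpha)$ is the only trigger with time in $[1-2L,0]\cup[T+2-3L,T]$;
- there are at most $n/2$ triggers $(t,\alpha)$ with $1\le t<t_0$;
- $|e_{t1}|\le a-1$ for $T+2-2L\le t\le T$.

The first requirement has probability at least $p(1-5JLp)\ge p/2$. Given it, the second has probability at least $3/4$ by Markov's inequality. The third is independent of both and has probability at least $1/2$. So $\mathbb P(\mathcal A_{k\alpha})\ge3p/16$, and these $JL$ events are disjoint.

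Let $\mathcal I$ be generated by the whole noise sequence, by $v_{\alpha'}$ for $\alpha'\ne\alpha$, and by $v_\alpha^\top x_t$ at the triggers $(t,\alpha)$ with $1\le t<t_0$. Work on $\mathcal A_{k\alpha}\cap\mathcal E$. A trigger-free stretch of $L$ steps forces $h_t\le0$ at the next step, and hence $m_t=-a\iota$. So $s_{1-L},\dots,s_0$ are determined by the noise, and recursively $y_1,\dots,y_{t_0}$ are determined by $\mathcal I$. For the same reason, $\beta_t=0$ for $t_0-L<t\le t_0$.

Put $\xi=v_\alpha^\top x_{t_0}$. Call $\xi\in(0,1)$ *regular* if the fractional parts $\{2^i\xi\}$, $1\le i\le L$, are all at least $1/M$. Let $b_1,b_2,\dots$ be its binary digits. For regular $\xi$, induction on $i\le k$ gives
$$h_{t_0+i}=2^i\xi-\sum_{l<i}2^{i-l}b_l=b_i+\{2^i\xi\},\qquad m_{t_0+i}=a(2b_i-1)\iota,$$
together with $\beta_{t_0+i}=b_i$ for $i<k$. Thus the data are a function of $\mathcal I$ and $b_1,\dots,b_{k-1}$, while $m_{T+1}=a(2b_k-1)\iota$.

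*The next digit is unpredictable.* Now condition on $\mathcal A_{k\alpha}$ alone. Given $\mathcal I$, the variable $\xi$ is Gaussian, and at most $n/2$ linear functionals of $v_\alpha$ are known. The vector $x_{t_0}$ is independent of these functionals. So the conditional mean of $\xi$ has second moment at most $1/2$. Its conditional variance is distributed as a $\chi^2$ variable with between $n/2$ and $n$ degrees of freedom, divided by $n$. Hence, with probability at least $3/4$, its conditional density on $(0,1)$ exceeds an absolute constant.

Under Lebesgue measure, $b_k$ is a fair bit independent of the earlier digits, and the irregular points have measure at most $L/M\le1/4$. So for any function of $\mathcal I,b_1,\dots,b_{k-1}$, with conditional probability at least $c$, the point $\xi$ is regular and the function misses $a(2b_k-1)\iota$ by at least $a$.

Sum over $(k,\alpha)$. Subtract the probabilities of $\mathcal E^c$ and of $\max_\alpha\|v_\alpha\|>M$. This gives
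$$\mathcal R_T(\mathcal F_{\rm S}(B))\ge a^2\big(cJLp-3JT/M-J/M^2\big)\ge c\min\{1,Nr_2L/T\}$$
for $N\ge C_0$. ∎

**Proof of Theorem 4, upper bound.** Theorem 2 leaves a term of order $\sqrt{d/T}$. We remove it by using the fact that the process is generated by the net itself.

Let $f$ be the true net. Its values lie in a subspace $\mathcal U_0$ of dimension $r=\min\{N,r_1+1\}$. Choose $\mathcal U\in\mathscr U$ satisfying (A.3). Let $\tilde f$ be $f$ with its coordinates in an orthonormal basis of $\mathcal U_0$ clipped to $[-R,R]$. Put $K=CR^2\sqrt P$.

*The net is steep at few times.* Let $\mathcal B$ be the set of $X$ at which some change of $X'$, of norm at most $\theta^2$, changes $\tilde f$ by more than $1/T$. We choose $\theta$ below. Let $W_0$ be an orthonormal basis of an at most $r_3$-dimensional space containing the columns of $U_3$.

For fixed $X''$, the map $\tilde f$ is a piecewise affine function of $z=X'W_0$, which has bounded dimension. Counting cells layer by layer shows that its breaks lie in at most $N^C$ hyperplanes. Suppose that $z$ is farther than $\theta$ from all of them. Then $\tilde f$ is affine and bounded by $CR$ on a ball of radius $\theta$, so a step of length $\theta^2$ changes it by at most $CR\theta$.

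Taking $\theta=N^{-C}e^{-K}$, we get $CR\theta\le1/T$ and $\nu_{\mathcal U}(\mathcal B)\le e^{-K}$. Apply Lemma A.4(ii) with $j=\lfloor\sqrt P\rfloor$, together with (A.1) and a Gaussian tail bound. The following event $\mathcal E$ then has probability at least $1-Ce^{-4\ell}$:

- at most $C\sqrt P$ of $X_1,\dots,X_P$ lie in $\mathcal B$;
- $\|m_t\|\le R$ and $\|\Pi_{\mathcal U+\mathcal U_0}e_t\|\le CR$ for $1\le t\le P$.

*The density of a window is nearly flat at scale $\theta^2$.* Condition on $\{y_t:t\le0\}$. Let $\tilde p$ be the density of $X=X_{P+1}$ when $y_1,\dots,y_P$ are generated by $\tilde f$. On $\mathcal E$ it equals the true conditional density.

Change $X'$ by a matrix of norm at most $\theta^2$. Each residual $y_t-\tilde f(X_t)$ moves by a vector in $\mathcal U+\mathcal U_0$. That vector has norm at most $2/T$ if $X_t\notin\mathcal B$, and at most $CR$ otherwise. So on $\mathcal E$, the value of $\log\tilde p$ changes by at most $CRP/T+CR^2\sqrt P\le CK$.

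*Conclusion.* Let $K'$ be a large constant multiple of $K$, and put $\mathcal G=\bigcup_{\mathcal U\in\mathscr U}\mathcal G(\nu_{\mathcal U},K')$. Choose $g\in\mathcal G$ with $\nu_{\mathcal U}(E_{f,g})\le e^{-K'}$. The set $E_{f,g}$ depends only on $XW$, where $W$ has $q\le2r_3$ orthonormal columns. Let $E^*$ be the subset given by Lemma A.4(i).

Let $\Delta$ be uniform in the ball of radius $\theta^2$ in $\mathbb R^{r\times q}$, and let $X\pm\Delta W^\top$ denote the corresponding change of $X'$. Then
$$\int_{E^*\cap\mathcal E}\tilde p(X)\,dX\le e^{CK}\,\mathbb E_\Delta\int_{E^*}\tilde p(X+\Delta W^\top)\,dX=e^{CK}\int\tilde p(X)\,\mathbb P_\Delta(X-\Delta W^\top\in E^*)\,dX .$$
The change shifts $X'W$ by $-\Delta$ and fixes $X''$. So the inner probability is at most $Ce^{-K'/3}\theta^{-2rq}$, and the display is at most $e^{-4\ell}$.

Therefore $\mathbb P(X_1\in E_{f,g})\le Ce^{-4\ell}$. Apply Lemma A.1 with $\log|\mathcal G|\le C(VK'+N\ell)$ and $V\le Cd\ell$. ∎

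**Proof of Theorem 4, lower bound.** Take $L=\min\{P-1,\lfloor c(\log B)^2\rfloor\}$ and $\beta=K_0/\sqrt L$, where the constant $K_0$ is fixed below. For large $C_0$ we have $\beta\le1/10$.

*A noise process with a spectral notch.* Let $\mathsf T_L$ be the Chebyshev polynomial, and put $h(\omega)=\mathsf T_L(\cos(\omega/2)/\cos(\beta/2))$ on $[-\pi,\pi]$. Then $h^2$ is a cosine polynomial of degree $L$. From $\mathsf T_L(\cosh x)=\cosh(Lx)$ we get:

- $|h|\le1$ for $|\omega|\ge\beta$;
- $|h|\le e^{CL\beta}$ everywhere;
- $h\ge\frac12e^{cL\beta}$ for $|\omega|\le\beta/2$.

The Fejér–Riesz theorem gives a real polynomial $\psi(z)=\sum_{i=0}^L\psi_iz^i$, with $\psi_0=1$ and no zeros in the closed unit disc, such that
$$1+h(\omega)^2=\kappa|\psi(e^{\mathrm i\omega})|^2,\qquad\log\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+h^2).$$
The three bounds give $cK_0^2-1\le\log\kappa\le CK_0^2+1$. Fix $K_0$ so that $\kappa\ge2^{10}$. Then $\kappa\le C$ and $|\psi_i|\le e^{C\sqrt L}\le B$.

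Let $\eta_t$ be the stationary solution of $\sum_i\psi_i\eta_{t-i}=e_{t1}$. Its spectral density, normalized to equal one for white noise, is $\kappa/(1+h^2)$. This is at most $\kappa$ everywhere and at least $\kappa/2$ for $|\omega|\ge\beta$.

*The network.* Put $n=N-1$ and $y_t=(s_t,x_t)$, where $x_t\in\mathbb R^n$ is white noise and $s_t=v^\top x_{t-1}+\eta_t$. Then
$$m_t=\iota\Big(\sum_{i=0}^L\psi_iv^\top x_{t-1-i}-\sum_{i=1}^L\psi_is_{t-i}\Big).$$
The identity $z=\sigma(z)-\sigma(-z)$ realizes this as a lags-first net. It uses the two lag filters and their negatives, the columns $\iota,\pm(0,v)$ in $U_2$, and two units in the last hidden layer. For $\|v\|\le2$, the nonzero coordinate of $m_t$ is centered Gaussian with variance at most $4+\kappa$. So Condition 2 holds.

*The prediction variance.* Draw $v\sim N(0,I_n/n)$ and condition on the whole sequence $\{x_t\}$. Let $\tau_t$ be the conditional variance of $s_t$ given also $s_1,\dots,s_{t-1}$. By stationarity, $\phi_t=\mathbb E\log\tau_t$ is nonincreasing. Also $\mathbb E\tau_t\le\kappa+1$.

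Put $M=2(T+1)$. Let $\Sigma$ be the covariance of $(\eta_1,\dots,\eta_M)$, and let $Z$ have rows $x_0,\dots,x_{M-1}$. Then
$$\mathbb E\log\det(\Sigma+ZZ^\top/n)=\sum_{t\le M}\phi_t\le\tfrac M2\log(\kappa+1)+\tfrac M2\phi_{T+1}.\tag{A.4}$$

Let $\Theta$ be the $M\times M$ Toeplitz matrix of the indicator of $[-\beta,\beta]$. We have $\Sigma\succeq\frac\kappa2(I-\Theta)$, $0\preceq\Theta\preceq I$ and $\mathrm{tr}\,\Theta=M\beta/\pi$. So $\Sigma\succeq\frac\kappa4\Pi$ for a projection $\Pi$ of corank $J\le2M\beta/\pi$. Here $J\le M/10$, and $J\le n/2$ when $T\le cN\sqrt L$.

A Schur complement gives
$$\det(\Sigma+ZZ^\top/n)\ge(\kappa/4)^{M-J}\det(Z_0Z_0^\top/n),$$
where $Z_0$ is a standard Gaussian $J\times n$ matrix. The determinant of $Z_0Z_0^\top$ is a product of $J$ chi-squared variables, each with at least $n/2$ degrees of freedom. Since $\mathbb E\log\chi^2_k\ge\log(k-2)$, the left side of (A.4) is at least
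$$(M-J)\log(\kappa/4)-J\log4\ \ge\ M(0.9\log\kappa-\log4).$$

It follows that $\phi_{T+1}\ge0.8\log\kappa-5\log2\ge\log8$. By $\log x\le\sqrt x$ and Cauchy–Schwarz,
$$\phi_{T+1}\le\log2+\sqrt{(\kappa+1)\,\mathbb P(\tau_{T+1}\ge2)},$$
so $\mathbb P(\tau_{T+1}\ge2)\ge c$. On this event the first coordinate of $m_{T+1}$ is conditionally Gaussian with variance $\tau_{T+1}-1\ge1$. Every forecast therefore errs by at least $1/2$ with probability at least $c$. Subtracting $\mathbb P(\|v\|>2)\le e^{-cn}$ completes the proof. ∎

**Proof of Theorem 5.** For the lower bounds, apply Theorem 3 with $T=N\lfloor\min\{P,\log B\}\rfloor\le N^2$, and apply Theorem 4. The upper bounds $NP$ and $N\sqrt P$ follow from the same theorems, since $d\le CN$.

For finite $B$ and $\|X\|\le\rho$, the output is $(Bde^\ell)^C$-Lipschitz in the weights. A grid on the weights therefore gives a set $\mathcal G$ with $\log|\mathcal G|\le Cd\{\log(Bd)+\ell\}$, such that every $f$ has a $g\in\mathcal G$ with $E_{f,g}\subset\{\|X\|>\rho\}$. Now (A.1) and Lemma A.1 give the upper bound $N\log B$, up to logarithms. ∎

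**Proof of Corollary 1.** The upper bound follows from (1) and Theorem 1. For the lower bound, note that
$$\sum_{j=1}^P2^jz^j=2z\prod_{i=0}^{s-1}\big(1+2^{2^i}z^{2^i}\big).$$
So the filter in the proof of Theorem 3, with $L=P$, is a one-channel dilated convolution. Its inputs and weights are nonnegative, so the intermediate activations have no effect. Take $T=NP$ in that proof. ∎

**Proof of Remark 1.** Let $\nu$ be the empirical law of half of the inputs, and take $\mathcal G(\nu,\ell)$. Each $f$ has a $g\in\mathcal G(\nu,\ell)$ for which $E_{f,g}$ contains none of these inputs. By (1), the sets $E_{f,g}$ have VC dimension $O(d\log d)$. The $\epsilon$-net theorem (Blumer et al., 1989) then bounds the expected probability of $E_{f,g}$ by $C\ell d\log(d)/T$. The proof of Lemma A.1 applies to the other half of the sample.

For the last claim, the net of Theorem 3 forgets its state whenever $\xi_t=0$ for $2L$ consecutive steps. This has probability at least $1-2LJ(p+1/M)\ge3/4$. ∎

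### A.2 Four Lemmas Used in the Proofs of Theorems

Lemmas A.1, A.2 and A.4 assume Conditions 1–2 and $T\ge2P$. The first is standard exponential weighting (Juditsky et al., 2008), with the averaging over starting times used by Han et al. (2023).

**Lemma A.1 (Aggregation).** For every finite $\mathcal G\subset\mathcal F$ there is a forecast such that, for all $f\in\mathcal F$ and $g\in\mathcal G$,
$$\mathbb E\|\widehat m-m_{T+1}\|^2\le\mathbb E\|f(X_1)-m_1\|^2+CR^2\Big\{\frac{1+\log|\mathcal G|}T+\mathbb P(X_1\in E_{f,g})\Big\}.$$

*Proof.* Put $\eta=1/(18R^2)$. For $P<t\le T+1$, let
$$\pi_t(g)\propto\exp\Big(-\eta\sum_{P<s<t}\|y_s-\bar g(X_s)\|^2\Big),\qquad\widehat m_t=\sum_g\pi_t(g)\bar g(X_t).$$
With $\delta_g=\bar g(X_t)-\widehat m_t$ and $u_g=2\eta\langle m_t-\widehat m_t,\delta_g\rangle$,
$$\mathbb E\big[e^{\eta\|y_t-\widehat m_t\|^2-\eta\|y_t-\bar g(X_t)\|^2}\mid\text{past}\big]=e^{u_g-\eta(1-2\eta)\|\delta_g\|^2}.$$

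If $\|m_t\|\le R$, then $|u_g|\le4/9$ and $u_g^2\le\eta(1-2\eta)\|\delta_g\|^2$. The right side is then at most $e^{u_g-u_g^2}\le1+u_g$, which has $\pi_t$-average one. If $\|m_t\|>R$, it is at most $e^{8\eta\|m_t\|^2}$.

Average over $\pi_t$, take logarithms, apply Jensen's inequality and sum over $t$. The normalizing constants telescope. With $n=T-P+1\ge T/2$,
$$\frac1n\sum_t\mathbb E\|\widehat m_t-m_t\|^2\le\mathbb E\|\bar g(X_1)-m_1\|^2+\frac{\log|\mathcal G|}{\eta n}+8\,\mathbb E\big[\|m_1\|^2;\ \|m_1\|>R\big].$$
Apply the rule $\widehat m_t$ to the last $t-1$ observations, and average the $n$ resulting forecasts. By stationarity and convexity, this forecast obeys the same bound.

Finally, both truncations are nonexpansive and fix the ball of radius $R$. So when $\|m_1\|\le R$,
$$\|\bar g(X_1)-m_1\|^2\le\|f(X_1)-m_1\|^2+4Re^{-2\ell}+8R^2\,\mathbf 1\{X_1\in E_{f,g}\}.$$
Otherwise the left side is at most $4\|m_1\|^2$. Now use (A.1). ∎

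**Lemma A.2 (Change of measure).** Let $Y$ consist of $n\le2P$ consecutive observations. For every Borel set $E$,
$$\mathbb P(Y\in E)\le e^{3PR^2}\gamma(E)+e^{-8\ell}.$$

*Proof.* Given the earlier past, $Y$ has density $\Lambda\exp(\sum_t\|m_t\|^2)$ with respect to $\gamma$, where $\Lambda=\exp\sum_t(\langle m_t,e_t\rangle-\|m_t\|^2/2)$ has mean one. Except with probability $(2n+1)e^{-10\ell}\le e^{-8\ell}$, we have $\Lambda\le e^{R^2}$ and $\|m_t\|\le R$ for all $t$. The density is then at most $e^{3PR^2}$. ∎

The next lemma says that the shifts of a filter bank are quantitatively independent. The device of counting the roots of a determinant is borrowed from the subspace designs of Guruswami and Kopparty (2016). Write $\mathrm{vol}(S)=\det(S^\top S)^{1/2}$.

**Lemma A.3 (Shifts of a filter bank).** Let $W\in\mathbb R^{P\times q}$ have orthonormal columns. For $1\le t\le P$, let $S_t\in\mathbb R^{2P\times q}$ be $W$ with $t$ zero rows above it and $P-t$ below. Every set of more than $q^2(j-1)$ values of $t$ contains $t_1,\dots,t_j$ with
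$$\mathrm{vol}(S_{t_1},\dots,S_{t_j})\ge P^{-Cq^2j^2}.$$

*Proof.* We show that if $H\subset\mathbb R^{2P}$ is a subspace of dimension $s$, then among any $qs+1$ values of $t$ there is one with
$$\mathrm{vol}(\Pi_{H^\perp}S_t)\ge P^{-Cq(s+1)}.\tag{A.5}$$
The lemma follows by choosing the $t_i$ greedily, with $H$ the span of the shifts already chosen, and multiplying the volumes.

*Evaluation points.* Put $w_b(z)=\sum_{i=1}^PW_{ib}z^i$. Choose $z_1,\dots,z_q$ on the unit circle to maximize $|\det\Gamma|$, where $\Gamma_{ab}=w_b(z_a)$. The mean of $|\det\Gamma|^2$ over all choices is $q!$, so $|\det\Gamma|\ge1$. By Cramer's rule and maximality, $|\sum_bw_b(z)(\Gamma^{-1})_{ba}|\le1$ on the circle. By Parseval's identity, each column of $\Gamma^{-1}$ has norm at most one.

*A polynomial in the shift.* For each $a$, choose a nonzero complex polynomial $p_a$ of degree at most $s$ such that $u_a=(z_a^ip_a(i))_{i=1}^{2P}$ satisfies $u_a^\top x=0$ for all $x\in H$. This imposes $s$ linear equations on $s+1$ coefficients, so it is possible. Define
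$$M(t)_{ab}=\sum_{i=1}^PW_{ib}z_a^ip_a(t+i),\qquad Q(t)=\det M(t).$$
The polynomial $Q$ has degree at most $qs$. For integers $1\le t\le P$, row $a$ of $M(t)$ equals $z_a^{-t}u_a^\top\Pi_{H^\perp}S_t$. Hadamard's inequality therefore gives
$$|Q(t)|\le\mathrm{vol}(\Pi_{H^\perp}S_t)\prod_a\|u_a\|.\tag{A.6}$$

*A point where $Q$ is large.* Put $D=8P^4$. The $p_a$ have at most $qs$ roots in total. So one of the points $0,2D,\dots,2qsD$, call it $t_*$, is at distance at least $D$ from all of them. Factoring $p_a$ and using $s\le2P$, we get for $1\le i\le P$
$$\Big|\frac{p_a(t_*+i)}{p_a(t_*)}-1\Big|\le(1+P/D)^s-1\le4P^2/D.$$
Hence $M(t_*)=\mathrm{diag}(p_a(t_*))\,(\Gamma+\Xi)$ with $|\Xi_{ab}|\le4P^{5/2}/D$. The operator norm of $\Gamma^{-1}\Xi$ is at most $q^{3/2}\cdot4P^{5/2}/D\le1/2$. Therefore
$$|Q(t_*)|\ge2^{-q}\prod_a|p_a(t_*)|.$$
The same factorization gives $|p_a(i)|\le(2+2qs)^s|p_a(t_*)|$ for $1\le i\le2P$. So $\|u_a\|\le P^{C(s+1)}|p_a(t_*)|$.

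*Interpolation.* Lagrange's formula at the $qs+1$ given integers yields
$$|Q(t_*)|\le(qs+1)(2qsD+P)^{qs}\max_t|Q(t)|.$$
Combining the last three bounds with (A.6) proves (A.5). ∎

**Lemma A.4 (Limit on steering).** Let $\mathcal U$ have dimension $r$ and satisfy $\mathbb E\|\Pi_{\mathcal U^\perp}m_t\|^2\le e^{-10\ell}/P$. Let $W$ have $q$ orthonormal columns. Let $E$ be a Borel set that depends on $X$ only through $XW$, with $\nu_{\mathcal U}(E)\le e^{-K}$ and $K\ge Crq\ell$.

(i) There is a set $E^*\subset E$, depending only on $XW$, with $\mathbb P(X_t\in E\setminus E^*)\le3e^{-5\ell}$. For every fixed $X''$, the values of $X'W$ for which $X\in E^*$ have Lebesgue measure at most $e^{-K/3}$.

(ii) Suppose that $K\ge C(rq^2j\ell+PR^2/j)$ for an integer $j\ge1$. Then, with probability at least $1-Ce^{-4\ell}$, at most $q^2(j-1)$ of $P$ given consecutive windows lie in $E$.

*Proof.* (i) Let $\lambda(X'')$ be the Lebesgue measure of the set of values $z=X'W$ with $\|z\|\le\rho$ and $X\in E$. Define
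$$E^*=E\cap\{\|X'W\|\le\rho\}\cap\{\lambda(X'')\le e^{-K/3}\}.$$
Under $\nu_{\mathcal U}$, the matrix $X'W$ is independent of $X''$, and its density on the ball of radius $\rho$ is at least $e^{-1/2}(2\pi\rho^2)^{-rq/2}\ge e^{-K/3}$. Hence $\int\lambda\,d\gamma\le e^{-2K/3}$, and so $\gamma(\lambda>e^{-K/3})\le e^{-K/3}$.

By the chain rule and convexity, the relative entropy of the law of $X_t''$ with respect to $\gamma$ is at most $\frac P2\mathbb E\|\Pi_{\mathcal U^\perp}m_t\|^2$. By Pinsker's inequality, their total variation distance is at most $e^{-5\ell}$. Finally, (A.1) gives $\mathbb P(\|X_t'W\|>\rho)\le e^{-6\ell}$. Adding the three probabilities proves (i).

(ii) Let $Y=(y_{2P},\dots,y_1)$, so that $YS_t=X_{2P+1-t}W$. Call $t\in\{1,\dots,P\}$ a *hit* if $X_{2P+1-t}\in E^*$.

First let $Y$ have law $\gamma$, and condition on $Y''$. Take a tuple $t_1,\dots,t_j$ that satisfies the volume bound of Lemma A.3. The $r$ rows of $Y'$ are independent, so $(Y'S_{t_1},\dots,Y'S_{t_j})$ has density at most $P^{Crq^2j^2}$. By (i), all $j$ times are hits with probability at most $P^{Crq^2j^2}e^{-Kj/3}$.

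If there are more than $q^2(j-1)$ hits, Lemma A.3 finds such a tuple among them. A union bound over at most $P^j$ tuples gives
$$\gamma\big(\text{more than }q^2(j-1)\text{ hits}\big)\le P^{j+Crq^2j^2}e^{-Kj/3}\le e^{-4PR^2}.$$
By Lemma A.2, the same event has probability at most $e^{-PR^2}+e^{-8\ell}$ under the actual process. By (i), the probability that one of the $P$ windows lies in $E\setminus E^*$ is at most $3Pe^{-5\ell}\le3e^{-4\ell}$. ∎
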